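\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Capacity Upper Bound for the Molecular Timing Channel with Synchronization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular timing channel carries information in the release time of a molecule, so its two ends need a common time reference. Egan, Deng, Elkashlan and Duong modeled this reference as a clock whose signals reach the transmitter and the receiver after independent random delays. Their main theorem is an upper bound on the capacity under mean and variance constraints. We prove this theorem, for all parameter values of their model, with two short chains of inequalities. The first uses data processing to remove the receiver's clock, which leaves an additive noise channel. The second shows that the standard maximum-entropy bound for that channel never exceeds theirs. The proof needs no entropy of a clipped variable, no unimodality argument and no Paley-Zygmund inequality. It also gives a simpler bound, which can be smaller by an arbitrarily large amount.
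\end{abstract}

\section{Introduction}

Cells and nano-scale devices can signal to each other by releasing molecules into a fluid. One way to carry a message is to choose when a molecule is released. If the molecule follows a Brownian motion with drift, the result is the additive inverse Gaussian noise (AIGN) channel, whose capacity was bounded in \cite{Srinivas2012,Chang2012}. The basic upper bound \cite[Theorem~1]{Srinivas2012} compares the output with an exponential random variable of the same mean, a device used earlier for queues \cite{Anantharam1996}.

The AIGN model requires both ends of the link to know when a time slot starts. Egan, Deng, Elkashlan and Duong \cite{Egan2014} relaxed this requirement by letting a clock announce each slot with molecules of its own. The information molecule may then reach the receiver before the announcement, in which case the measured delay is clipped to zero, and the channel is no longer additive. Their main theorem \cite[Theorem~1]{Egan2014} bounds its variance-constrained capacity from above.

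The only proof of this theorem known to us is the one in \cite{Egan2014}, which estimates the entropy of the clipped output directly. It splits the conditional entropy into integrals over two regions. One region is treated by integration by parts and the Paley-Zygmund inequality. The other needs a separate lemma on truncated entropy integrals, based on the unimodality of the inverse Gaussian (IG) density.

In this paper, we show that none of these steps is needed. The receiver's output is a randomly processed version of the true arrival time, and the true arrival time is the output of an additive channel. The argument of \cite{Srinivas2012} therefore applies to it. Writing the noise entropy as a convex combination then gives the bound of \cite{Egan2014} exactly as stated there.

The tools are all classical. The true arrival time already appears in \cite{Egan2014}, where it serves only to bound the mean of the output, and data processing is used there for a lower bound. Discarding a non-invertible operation at the output is also a familiar step; see \cite[Remark~1]{Farsad2016} for an instance in asynchronous timing channels. Our contribution is the observation that the resulting elementary bound implies the whole theorem.

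\section{System Model}

\subsection{Network Topology and Synchronization}

We use the model of \cite{Egan2014}, which has a clock, a transmitter and a receiver. The clock emits at time zero, and its molecules reach the transmitter at time $E_T$ and the receiver at time $E_R$. The information molecule needs a time $N$ to travel from the transmitter to the receiver.

Each of these delays has an $IG(\mu,\lambda)$ distribution, with density
\begin{align}
f(x)=\sqrt{\frac{\lambda}{2\pi x^3}}\exp\left(-\frac{\lambda(x-\mu)^2}{2\mu^2x}\right),\quad x>0.
\end{align}
This density is bounded and has mean $\mu$. We write $f_N$, $f_{E_T}$, $f_{E_R}$ for the three densities and $(\mu_N,\lambda_N)$, $(\mu_T,\lambda_T)$, $(\mu_R,\lambda_R)$ for their parameters. An information link of length $d$, drift velocity $v_I$ and diffusion variance $\sigma^2$ has $\mu_N=d/v_I$ and $\lambda_N=d^2/\sigma^2$. The clock links, of lengths $d_T,d_R$ and drift velocity $v_C$, are analogous. In our proof, the six parameters are arbitrary positive numbers.

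\subsection{Channel Model, Encoding and Decoding}

After hearing the clock, the transmitter waits for a time $X\geq0$, which encodes the message, and then releases its molecule. Put
\begin{align}
U=N+E_T,
\end{align}
so that the true arrival time is $X+U$. The receiver measures this time from $E_R$ and replaces negative values by zero. The channel output is thus
\begin{align}\label{eq:channel}
Z=\max\{X+U-E_R,0\}.
\end{align}
The variables $X$, $N$, $E_T$ and $E_R$ are mutually independent.\footnote{This is the joint law used in \cite{Egan2014}. Appendix~A there integrates against the product $p_Xf_{E_T}f_{E_R}$, and Appendix~B takes $f_N$ as the density of $N$ given the other three variables.}

\section{Variance-Constrained Capacity}

For $m>0$ and $a\geq m^2$, the variance-constrained capacity is
\begin{align}
C=\sup_{X\geq0:\ \mathbb{E}[X]=m,\ \mathbb{E}[X^2]\leq a}I(X;Z).
\end{align}
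If $a<m^2$, there is no admissible input. We allow inputs with or without a density. Logarithms are natural, and $h$ denotes differential entropy.

\subsection{Capacity Upper Bound}

The bound of \cite{Egan2014} involves the weight
\begin{align}\label{eq:kappa}
\kappa=\frac{m^2}{a}\int_0^m f_{E_R}(u)\left(1-\frac{u}{m}\right)^2du
\end{align}
and the correction
\begin{align}\label{eq:g}
g(c^*)=\min\Big(&h(N)\mathbf{1}_{h(N)<0},\notag\\
&-\int_{c^*}^\infty f_N(u)\log f_N(u)\,du\Big),
\end{align}
where $c^*=0$ if $f_N<1$ everywhere, and $c^*=\inf\{u:f_N(u)=1\}$ otherwise.

\begin{theorem}[Capacity upper bound]\label{thm:main}
Consider the channel (\ref{eq:channel}) with independent IG delays, and let $m>0$ and $a\geq m^2$. Then
\begin{align}
C\leq C_0\leq C_{UB},
\end{align}
where
\begin{align}
C_0&=\log(m+\mu_N+\mu_T)+1-h(N+E_T),\\
C_{UB}&=\log(m+\mu_N+\mu_T)+1\notag\\
&\quad-\min(g(c^*),0)-\kappa\,h(N+E_T).
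\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

The inequality $C\leq C_{UB}$ is Theorem~1 of \cite{Egan2014}. Besides being shorter, our proof avoids two steps that are not fully justified there. First, the exponential maximum-entropy bound is applied in \cite{Egan2014} to $Z$, although that bound is a statement about densities and $Z$ has an atom at zero. We only take entropies of variables with bounded densities. Second, the Paley-Zygmund estimate is multiplied there by $h(N+E_T)$, which preserves its direction only if this entropy is nonnegative. Section~\ref{sec:numerical} gives an example in which it is negative. Our argument covers both signs at once.

\subsection{Comparison of the Bounds}

The bound $C_0$ involves neither $a$ nor the law of $E_R$. The capacity itself may depend on both, but the terms through which they enter $C_{UB}$ never bring it below $C_0$.

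The gap between the two bounds can be arbitrarily large. Appendix~\ref{app:proof} shows that $0\leq\kappa\leq1$, and fact (F2) there gives $h(U)\geq h(E_T)$. Since $g(c^*)\leq\min(h(N),0)$, we have
\begin{align}
C_{UB}-C_0&=(1-\kappa)h(U)-g(c^*)\notag\\
&\geq\min(h(E_T),0)-h(N).
\end{align}
Let $v_I\to\infty$ with $d$, $\sigma^2$ and the clock links fixed. The variance of $N$ is $d\sigma^2/v_I^3$, and a Gaussian has the largest entropy for a given variance \cite{Cover2006}. Hence $h(N)\leq\frac12\log(2\pi e\,d\sigma^2/v_I^3)\to-\infty$, and the gap diverges. In the same limit, $C_0$ stays bounded above, again because $h(U)\geq h(E_T)$. A faster information link alone therefore cannot make the capacity arbitrarily large.

\section{Numerical Results}\label{sec:numerical}

We illustrate the comparison with one example, which plays no part in the proof. Take $d=d_T=d_R=1$, $\sigma^2=1$, $m=3$ and $a=18$, as in \cite[Fig.~2]{Egan2014}, and let $v_I=v_C=4$. Then $N\sim IG(1/4,1)$ and $U\sim IG(1/2,4)$. The entropy of the $IG(\mu,\lambda)$ distribution is \cite{Chang2012}
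\begin{align}
\frac12\log\frac{2\pi e\mu^3}{\lambda}-\frac32e^{2\lambda/\mu}\int_{2\lambda/\mu}^\infty\frac{e^{-t}}{t}\,dt,
\end{align}
which gives $h(N)\approx-0.829$ and $h(U)\approx-0.402$. Thus $C_0\approx2.66$ nats, while $C_{UB}\geq\log3.5+1-h(N)\approx3.08$ nats.

\section{Conclusion}

We proved the capacity upper bound of \cite{Egan2014} by applying data processing before taking any entropy. This removes the receiver's clock and the clipping together, and the standard additive-channel bound that remains is always at least as tight as the original one. Any improvement on $C_0$ that reflects the variance constraint or the clock-receiver link will need a different estimate from $C_{UB}$.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use three textbook facts about real random variables \cite{Cover2006,Polyanskiy2025}.
\begin{itemize}
\item[(F1)] If $A\to B\to D$ is a Markov chain, then $I(A;D)\leq I(A;B)$. No densities are required.
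\item[(F2)] If $A$ and $B$ are independent, $B$ has a density, and $h(B)$ and $h(A+B)$ are finite, then $h(A+B)-h(B)=I(A;A+B)\geq0$.
\item[(F3)] If $A\geq0$ has a density and a finite mean, then $h(A)\leq\log\mathbb{E}[A]+1$.
\end{itemize}

\begin{proof}
Fix an admissible input $X$. The variables $N$, $U$ and $X+U$ are nonnegative, have finite means, and have densities bounded by $\sup f_N$. Their entropies are therefore finite, being at least $-\log\sup f_N$ and bounded above by (F3).

By (\ref{eq:channel}), $Z$ is a function of $X+U$ and $E_R$, and $E_R$ is independent of $(X,U)$. Hence $X\to X+U\to Z$ is a Markov chain, and
\begin{align}
I(X;Z)&\overset{(a)}{\leq}I(X;X+U)\notag\\
&\overset{(b)}{=}h(X+U)-h(U)\notag\\
&\overset{(c)}{\leq}\log(m+\mu_N+\mu_T)+1-h(U),
\end{align}
where $(a)$, $(b)$ and $(c)$ are (F1), (F2) and (F3), respectively. This proves $C\leq C_0$.

Next, $0\leq\kappa\leq1$, because in (\ref{eq:kappa}) the factors $m^2/a$ and $(1-u/m)^2$ lie in $[0,1]$ and $f_{E_R}$ is a probability density. Therefore
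\begin{align}
h(U)&=\kappa h(U)+(1-\kappa)h(U)\notag\\
&\overset{(d)}{\geq}\kappa h(U)+(1-\kappa)h(N)\notag\\
&\overset{(e)}{\geq}\kappa h(U)+\min(h(N),0)\notag\\
&\overset{(f)}{\geq}\kappa h(U)+\min(g(c^*),0),
\end{align}
where $(d)$ is (F2) with $A=E_T$ and $B=N$; $(e)$ holds because $(1-\kappa)h(N)$ lies between $h(N)$ and $0$; and $(f)$ holds because $\min(h(N),0)$ is the first entry of the minimum in (\ref{eq:g}). Subtracting both sides from $\log(m+\mu_N+\mu_T)+1$ gives $C_0\leq C_{UB}$.
\end{proof}

\end{document}
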